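\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bin}{\mathit{bin}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\suf}{\mathit{suf}}

\title{How Many Equivalence Queries\\Does a Small Residual Automaton Save?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kasprzik's two-step learners approach the canonical residual finite-state automaton (RFSA) of a language via the minimal DFA of the language or of its reversal. We determine how far their number of equivalence queries can be reduced. Let the alphabet be binary, let both DFAs have at most $n$ states, and let the canonical RFSA have at most $r$. With unlimited time and $M$ membership queries the optimal number of equivalence queries is $\Theta(\min\{n,r^2\}/\log M)$, provided that $n^{12}\leq M\leq2^{\gamma\min\{r,\sqrt n\}}$ for a constant $\gamma>0$. In polynomial time the saving for small $r$ disappears: If there are pseudorandom generators of constant locality and quadratic stretch then, for every $\epsilon>0$, every learner running in time polynomial in $n$ and the counterexample length needs $\Omega(n/\log n)$ equivalence queries already for $r=n^\epsilon$. This matches the bound for arbitrary DFAs.\\
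{\bf Keywords:} Grammatical inference, residual languages, query complexity, lower bounds
\end{abstract}

\section{Introduction}
In the query model of grammatical inference a learner identifies a language by asking whether chosen words belong to it (membership queries, MQs) and whether chosen hypotheses are correct (equivalence queries, EQs). The latter are the scarce resource, since each of them obliges the teacher to find a counterexample. For a regular language whose minimal deterministic automaton (DFA) has $n$ states, Angluin's algorithm $L^*$ \cite{angluin} asks at most $n$ of them.

Denis et al.\ \cite{RFSA} associate with every regular language a canonical {\em residual finite-state automaton (RFSA)}, which is non-deterministic and can be exponentially smaller than the minimal DFA. One might hope that a small RFSA means few EQs. However, the bound for the RFSA learner $NL^*$ of Bollig et al.\ \cite{bollig} is $O(n^2)$, with $n$ still the size of the DFA. Kasprzik \cite{kasprzik} proposes to learn the minimal DFA of the language or of its reversal first and to derive the RFSA afterwards, so that the number of EQs is linear in the size of the chosen DFA. She remarks that inferring the smaller automaton appears to be no easier than inferring the larger one. This remark rests on a comparison of upper bounds, and it leaves open whether some other learner can profit from a small RFSA.

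We answer this question for the number of EQs. Let $n$ bound the sizes of {\em both} DFAs, so that the choice of direction does not help, and let $r$ bound the size of the canonical RFSA. The alphabet is binary. If time is unlimited and $M$ MQs are allowed, where $n^{12}\leq M\leq2^{\gamma\min\{r,\sqrt n\}}$, then $\Theta(\min\{n,r^2\}/\log M)$ EQs are necessary and sufficient (Theorem \ref{tight}). Thus a small RFSA begins to save more than a constant factor exactly when it has $o(\sqrt n)$ states. The lower bound holds for randomized learners with arbitrary hypotheses.

For polynomial-time learners we prove stronger bounds under cryptographic assumptions. Given a pseudorandom generator of constant locality and quadratic stretch, they need $\Omega(n/\log n)$ EQs even for $r=n^\epsilon$ (Theorem \ref{local}), and a learner that ignores $r$ achieves this order. Given subexponentially secure pseudorandom functions with polynomial-size formulas, they need $n/(\log n)^{O(1)}$ EQs even for $r=(\log n)^{O(1)}$ (Theorem \ref{subexp}). Earlier bounds and the origins of our tools are discussed in Subsection \ref{comp}.

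\section{Basic notions and definitions}\label{prels}
Let $\B=\{0,1\}$. We write $\varepsilon$ for the empty word, $\overline L$ for the reversal of $L$, and $X^c$ for $\B^*\setminus X$. The base of $\log$ is $2$. Unions may be empty.

\begin{definition} The {\em residual languages (RLs)} of $L$ are the sets $v^{-1}L=\{y\mid vy\in L\}$, and its {\em right quotients} are the sets $Ly^{-1}=\{v\mid vy\in L\}$. A RL is {\em prime} if it is not the union of the RLs properly contained in it. The {\em index} $I_L$ is the number of RLs of $L$, and $P_L$ is the number of prime ones.\end{definition}
The minimal total DFA for $L$ has $I_L$ states, and $L$ has $I_{\overline L}$ right quotients. The {\em canonical RFSA} is a non-deterministic automaton (NFA) for $L$ whose states are the $P_L$ prime RLs \cite{RFSA}. A set of RLs of $L$ is {\em generating} if every RL of $L$ is a union of members. Such a set contains all prime RLs, so its size bounds $P_L$.

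\begin{definition} Let $\cC(n,r)=\{L\subseteq\B^*\mid I_L\leq n,\ I_{\overline L}\leq n,\ P_L\leq r\}$.\end{definition}

\begin{definition} A {\em teacher} for $L$ answers a MQ $w$ by telling whether $w\in L$. It answers an EQ $H\subseteq\B^*$ by `yes' if $H=L$, and otherwise by a word on which $H$ and $L$ differ. A possibly randomized learner, which is given $n$ and $r$, {\em learns $\cC(n,r)$ with $E$ EQs and $M$ MQs} if for every $L\in\cC(n,r)$ and every teacher for $L$ it obtains `yes' to an EQ within these numbers of queries with probability at least $1/2$. The least $E$ for which there is such a learner is $E(n,r,M)$.\end{definition}
We do not ask the learner to write down the canonical RFSA. This strengthens our lower bounds. It does not affect the query counts in our upper bounds either, because the canonical RFSA can be computed from a correct DFA. The time for that conversion is not counted.

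\begin{definition} A learner is {\em polynomial-time} if its hypotheses come from a representation class with a polynomial-time membership test (such as NFAs), and there is an integer $\nu\geq1$ such that at every moment it has used at most $(n+\mu)^\nu$ steps, where $\mu$ is the length of the longest counterexample received so far.\end{definition}

\begin{lemma}{\em(Vasilevskii \cite{vasilevskii}, Chow \cite{chow}).}\label{test} Let $H\subseteq\B^*$ have index $h$, and let $e\geq0$. There is a {\em test set} of at most $h^22^{e+2}$ words such that every language $H'\neq H$ of index at most $h+e$ differs from $H$ on one of them. It can be computed from the minimal DFA for $H$ in time polynomial in $h$ and $2^e$.\end{lemma}

\section{Inferring a RFSA using few equivalence queries}\label{main}
\subsection{An upper bound}\label{upper}
Let $n\geq8$, $M\geq n^{12}$, and $\theta=M^{-1/2}$. Let $V$ be a non-empty set of languages over $\B$ of index at most $h\leq n$. Counting DFAs gives $|V|\leq n^{2n}2^n$, so $\ln|V|\leq2n^2$.

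A word {\em splits} $V$ if at least $\theta|V|$ members contain it and at least $\theta|V|$ do not. To {\em stabilize} $V$ we ask a MQ for a splitting word, discard the members that contradict the answer, and repeat this as long as possible. Every such MQ leaves $V$ non-empty and multiplies its size by at most $1-\theta$. Hence at most $2n^2\sqrt M$ of them are ever spent on one shrinking set $V$.

Once $V$ is stable let $H_V$ consist of the words contained in more than half of its members. On any word fewer than $\theta|V|$ members disagree with $H_V$. Consequently:
\begin{itemize}\item[$(*)$] On any set of at most $\sqrt M/2$ words, more than half of the members of $V$ agree with $H_V$ throughout.\end{itemize}
It follows that $H_V$ has index at most $h$. Otherwise $h+1$ words and a separating suffix for each pair of them would yield at most $h(h+1)\leq\sqrt M/2$ words on which no member of $V$ can agree with $H_V$.

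\begin{theorem}\label{upperthm} For $n\geq8$ and $M\geq n^{12}$ we have $E(n,r,M)\leq1+8\min\{n,r^2\}/\log M$. This is achieved by a deterministic learner whose hypotheses are DFAs with at most $n$ states.\end{theorem}
\begin{proof} Suppose that $r^2\leq n$. Start with $V=\cC(n,r)$. Counting NFAs gives $|V|\leq2^{2r^2+2r}\leq2^{4r^2}$. Repeatedly stabilize $V$, ask the EQ $H_V$, and discard the members refuted by the counterexample. The target stays in $V$, and every counterexample multiplies $|V|$ by less than $\theta$. So there are at most $8r^2/\log M$ counterexamples, and at most $2n^2\sqrt M\leq M$ MQs.

Otherwise let $e=\lfloor(\log M)/4\rfloor\geq(\log M)/8$ and work in phases $k=1,\ldots,\lceil n/e\rceil$. We maintain that at the start of phase $k$ no language of index at most $(k-1)e$ agrees with all labeled words received so far. Let $V$ be the set of all languages of index at most $\min\{ke,n\}$ that do agree with them. If $V$ is empty we skip the phase, and otherwise we stabilize $V$. Then $H_V$ agrees with all labeled words and obeys the index bound, so $H_V\in V$, and its index exceeds $(k-1)e$. Every other member of $V$ therefore differs from $H_V$ on the test set of Lemma \ref{test}, which has at most $4n^2M^{1/4}\leq\sqrt M/2$ words. By $(*)$ we obtain $V=\{H_V\}$. The EQ $H_V$ now either succeeds or establishes the invariant for the next phase. In the last phase $V$ contains the target. We have used at most $\lceil n/e\rceil$ EQs and $2n^3\sqrt M\leq M$ MQs.\end{proof}

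\subsection{Hiding passwords in a RFSA}\label{hiding}
Our hard targets are built from languages that contain all words except for $N$ secret ones. Each secret word will cost one EQ. A DFA can simply store these words, whereas a NFA can be much smaller because it only has to guess where its input deviates from them. To turn that NFA into a RFSA we give each of its states a private access word, and we hide all access words behind one further password. The main difficulty is to do this while keeping both DFAs small.

\begin{definition} A {\em scheme} consists of an ordered set $U$ of size $N$, lengths $\ell,m\geq1$, and words $\pre_u,\suf_u$ for $u\in U$ such that the {\em blocks} $W_u=\pre_u\,\B^\ell\,\suf_u$ are pairwise disjoint subsets of $\B^m$. For a table $x=(x_u)_{u\in U}$ of {\em passwords} $x_u\in\B^\ell$ let
\[w_u=\pre_u\,x_u\,\suf_u\qquad\text{and}\qquad K_x=\{w_u\mid u\in U\}^c.\]
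Let $\bin$ be the morphism given by a fixed bijection from $\{0,1,\#,\$\}$ to $\B^2$. For $z\in\B^\ell$, a language $L\subseteq\B^*$ is {\em $(x,z)$-locked} if it agrees with $\bin(K_x)$ on all words that do not start with $\bin(\#z\#)$.\end{definition}

Identify $U$ with $\{1,\ldots,N\}$. For a locked target we always use the following teacher. It answers the $u$-th EQ, $u\leq N$, by the lexicographically first counterexample in $\bin(W_u)$ if there is one. In all other cases it gives any correct answer. A query is called a {\em hit} if it is
\begin{itemize}
\item a MQ for a word starting with $\bin(\#z\#)$, or
\item a MQ for $\bin(w_u)$ asked when fewer than $u$ EQs have been asked, or
\item the $u$-th EQ, $u\leq N$, and its hypothesis $H$ satisfies $\bin(W_u)\setminus H=\{\bin(w_u)\}$.
\end{itemize}
A learner that succeeds within $N$ EQs must produce a hit.

The {\em blind run} of a learner is a simulation that depends on $x$ but not on the rest of the target. A MQ in $\bin(W_u)$ is answered positively as long as fewer than $u$ EQs have been asked. All other MQs are answered according to $\bin(K_x)$. The $u$-th EQ is answered by the first word of $\bin(W_u)$ on which the hypothesis differs from $\bin(K_x)$. The run stops if there is no such word, or if the learner is about to exceed $M$ MQs or $N$ EQs.

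\begin{lemma}\label{blind} Within these budgets, the blind run and the run on any $(x,z)$-locked target coincide until the first hit has been asked. If $x$ and $z$ are uniformly random then the blind run contains a hit with probability at most $(M+N)2^{-\ell}$.\end{lemma}
\begin{proof} A query that is not a hit receives the same answer in both runs. For the second claim fix the learner's coins and consider the $t$-th query of the blind run. The event that it exists and is preceded by exactly $e$ EQs depends only on $x_1,\ldots,x_e$, and on this event so does the query itself. Given these values, $z,x_{e+1},\ldots,x_N$ are still uniform. The query can be a hit only if one particular of these variables takes one particular value. Now sum over $t\leq M+N$.\end{proof}

Next we state what is needed to obtain a small locked language. Call a family of languages over $\B$ {\em separated} if its members are pairwise disjoint or their complements are pairwise disjoint.

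\begin{definition} A {\em $(g,s,D)$-basis} for $K\subseteq\B^*$ is a set $\cG$ of languages over $\B$ with $K\in\cG$ such that
\begin{itemize}
\item[$(1)$] $b^{-1}G$ is a union of members of $\cG$ for all $G\in\cG$ and $b\in\B$,
\item[$(2)$] $\cG$ is the union of $g$ separated families with at most $s$ members each,
\item[$(3)$] the members of $\cG$ have at most $D$ RLs altogether, and there are at most $D$ distinct {\em profiles} $\{G\in\cG\mid y\in G\}$ with $y\in\B^*$.
\end{itemize}\end{definition}

\begin{lemma}\label{lock} If $K_x$ has a $(g,s,D)$-basis then for every $z\in\B^\ell$ there is an $(x,z)$-locked language $L$ with $P_L=O(gs+\ell)$ and $I_L,I_{\overline L}=O(gD+gs^2+\ell)$. The constants are absolute.\end{lemma}
\begin{proof} Let $G_{i,j}$ be the $j$-th member of the $i$-th family, where $i,j\geq1$, and call $k_{i,j}=\#z\#0^j1^i$ its {\em key}. Put
\[\Lambda=K_x\cup\bigcup_{i,j}k_{i,j}\,\$\,G_{i,j}\qquad\text{and}\qquad L=\bin(\Lambda).\]
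Then $L$ is $(x,z)$-locked. By $(1)$ and induction, every RL of a member of $\cG$ is a union of members.

The keys have at most $p=\ell+3+s(g+1)$ prefixes. The RL of $\Lambda$ for any other word is empty or a RL of a member of $\cG$. Hence $I_\Lambda\leq p+D+1$. Moreover $G_{i,j}=(k_{i,j}\$)^{-1}\Lambda$, so $\cG$ and the RLs for the prefixes of keys form a generating set of size at most $p+gs$.

We now count the non-empty right quotients $\Lambda y^{-1}$. Let $y\in\B^*$. For $G\in\cG$ we have $v\in Gy^{-1}$ iff $y\in v^{-1}G$, and this depends only on $v$ and the profile of $y$. So these words yield at most $D$ quotients. Any other $y$ with a non-empty quotient has the form $y'\$y''$ with $y''\in\B^*$. Then $\Lambda y^{-1}=Z(y')^{-1}$, where $Z=\{k_{i,j}\mid y''\in G_{i,j}\}$ and $y'$ is a suffix of a key. There are three cases.
\begin{itemize}
\item If $y'=1^i$ with $0\leq i\leq g$ then the quotient is determined by $i$ and the profile of $y''$. This gives at most $(g+1)D$ quotients.
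\item If $y'=0^j1^i$ with $i,j\geq1$ then it is determined by $i$, $j$, and the set of members of the $i$-th family that contain $y''$. As the family is separated there are at most $s+1$ such sets. This gives at most $gs(s+1)$ quotients.
\item If $y'$ contains $\#$ then the quotient consists of a single prefix of $\#z$. This gives at most $\ell+2$ quotients.
\end{itemize}
Finally, the RLs of $L$ are the sets $\bin(R)$, $0^{-1}\bin(R)$, and $1^{-1}\bin(R)$ for the RLs $R$ of $\Lambda$, and these three operations preserve unions. Right quotients behave symmetrically. Passing from $\Lambda$ to $L$ therefore multiplies each of our bounds by at most $3$.\end{proof}

For $X\subseteq U$ and $0\leq t\leq m$ let $S(X,t)$ be the set of the words $w_u$, $u\in X$, with their first $t$ letters removed. Note that complementation commutes with taking RLs.

\begin{lemma}\label{laminar} If $X$ ranges over the classes of a partition of $U$ and $t$ over $0,\ldots,m$ then the sets $S(X,t)$ have at most $2N(m+1)+1$ RLs altogether.\end{lemma}
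\begin{proof} A non-empty RL $y^{-1}S(X,t)$ equals $S(X_y,t')$, where $t'=t+|y|$ and $X_y$ consists of those $u\in X$ for which the prefix of $w_u$ of length $t'$ ends in $y$. For fixed $X$ and $t'$ any two sets $X_y$ are nested or disjoint. So there are at most $2|X|$ distinct non-empty ones.\end{proof}

\subsection{A matching lower bound}\label{lower}
We store $\Theta(q^2)$ arbitrary password bits in the transitions of a RFSA with $O(q)$ states. Let $a=2^\alpha$ and $q=2^\beta$ with $\alpha\geq1$, $a\ell\leq q$, and $\beta\leq\ell$. Write $\langle j\rangle\in\B^\beta$ for the binary notation of $j\in\Z_q$. Consider the scheme with
\[U=\B^\alpha\times\Z_q\qquad\text{and}\qquad w_{i,j}=i\;x_{i,j}\;i\;\langle j\rangle.\]
Here $N=aq$ and $m=\ell+2\alpha+\beta\leq4\ell$, so $Nm\leq4q^2$. The automaton will remember $i$ and its position in the password. When it reads a letter that is wrong for some $j$ it may jump into a cycle of length $q$, which checks that the input ends in $\langle j\rangle$. One cycle serves all positions because the point of entry compensates for the remaining length.

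\begin{lemma}\label{cycle} There is an absolute constant $C\geq1$ such that for this scheme and all $x,z$ there is an $(x,z)$-locked language in $\cC(Cq^2,Cq)$.\end{lemma}
\begin{proof} By Lemma \ref{lock} it suffices to give a $(2,O(q),O(q^2))$-basis for $K_x$. Let $U_i=\{i\}\times\Z_q$. The first family consists of the complements of the following sets:
\begin{itemize}
\item[(a)] $v^{-1}S(U,0)$ for $|v|<\alpha$,
\item[(b)] $S(U_i,t)$ for $i\in\B^\alpha$ and $\alpha\leq t<\alpha+\ell$,
\item[(c)] $v\B^\beta$ for $|v|\leq\alpha$, $\B^t$ for $0\leq t<\beta$, and $\emptyset$.
\end{itemize}
It contains $K_x$ and has $O(a\ell+\beta)=O(q)$ members. The listed sets are pairwise disjoint: The length of a word determines the type and the value of $|v|$ or $t$, and then the second copy of $i$ in (a) and (b), or the prefix $v$ in (c), determines the set.

The second family consists of the singletons $\{v\}$ with $|v|<\beta$ and the languages
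\[Y_k=\{y\langle j\rangle\mid y\in\B^*,\ j\equiv k+|y|\pmod q\}\qquad(k\in\Z_q).\]
These are fewer than $2q$ pairwise disjoint sets. This proves $(2)$.

For $(1)$, we have $b^{-1}Y_k=Y_{k+1}\cup b^{-1}\{\langle k\rangle\}$, and $b^{-1}$ maps a singleton to a shorter singleton or to $\emptyset$. It maps each set in (a) or (c) to another listed set. For (b) let $A$ be the set of all $j$ such that letter $t+1$ of $w_{i,j}$ is not $b$, and let $e=m-t-1-\beta$. For each $j$ the set $S(U_i,t+1)$ has exactly one word ending in $\langle j\rangle$, and this word lies in $Y_k$ iff $k\equiv j-e$. Hence
\[b^{-1}\bigl(S(U_i,t)^c\bigr)=S(U_i,t+1)^c\cup\bigcup_{j\in A}Y_{j-e}.\]
The set $S(U_i,t+1)$ is of type (b) or equals $i\B^\beta$, so the right side is a union of members.

For $(3)$, two separated families of size $O(q)$ admit only $O(q^2)$ profiles. Lemma \ref{laminar}, applied to the partitions $\{U\}$ and $\{U_i\mid i\in\B^\alpha\}$, shows that the sets in (a) and (b) have $O(Nm)=O(q^2)$ RLs. The sets in (c) and the singletons contribute $O(q)$. Finally, $y^{-1}Y_k$ is determined by $(k+|y|)\bmod q$ and the last $\min\{|y|,\beta\}$ letters of $y$, which leaves at most $2q^2$ possibilities.\end{proof}

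\begin{theorem}\label{tight} There is a constant $\gamma>0$ such that for all $n\geq8$, $r$, and $M$ with $n^{12}\leq M\leq2^{\gamma\min\{r,\sqrt n\}}$,
\[E(n,r,M)=\Theta\left(\frac{\min\{n,r^2\}}{\log M}\right)\]
with absolute constants.\end{theorem}
\begin{proof} Let $k=\min\{r,\sqrt n\}$ and $\gamma=1/(8C)$. As $k^2\geq\log M$, the upper bound follows from Theorem \ref{upperthm}.

We have $k\geq8C\log M$. Let $q$ be the largest power of two with $Cq\leq k$. Then $q>k/(2C)$ and $\cC(Cq^2,Cq)\subseteq\cC(n,r)$. Let $\ell=\lceil\log M\rceil+3$, so that $\log q\leq\ell\leq2\log M\leq q/2$. Let $a\geq2$ be the largest power of two with $a\ell\leq q$. The scheme above has
\[N=aq\geq\frac{q^2}{2\ell}\geq\frac{k^2}{16C^2\log M}\qquad\text{and}\qquad N\leq n\leq M.\]
Suppose that $\cC(n,r)$ can be learned with $N$ EQs and $M$ MQs. By Lemma \ref{cycle} and the first part of Lemma \ref{blind}, for all $x,z$ the blind run contains a hit with probability at least $1/2$. By the second part the average of this probability is at most $2M\cdot2^{-\ell}\leq1/4$, a contradiction.\end{proof}

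Taking $n=r^2$, and raising the MQ budget to $r^{24}$ if necessary, we obtain a bound in terms of the RFSA alone.
\begin{corollary}\label{quadratic} A learner with $r^{O(1)}$ MQs needs $\Omega(r^2/\log r)$ EQs for the binary languages whose canonical RFSA has at most $r$ states, whatever its hypotheses and running time.\end{corollary}

\subsection{Polynomial-time learners}\label{efficient}
A RFSA with far fewer than $\sqrt n$ states cannot hold $n/\log n$ independent passwords, but it can hold that many pseudorandom ones. We generate them by oblivious branching programs.

\begin{definition} Let $\Gamma=\B^\kappa$ and $U=\Gamma^d$, and call $u_1,\ldots,u_d\in\Gamma$ the {\em digits} of $u\in U$. A {\em program} of length $T\geq d$ and width $\omega\geq2^\kappa$ consists of a {\em reading order} $k_1,\ldots,k_T\in\{1,\ldots,d\}$ and functions $\sigma_0,\ldots,\sigma_T$ on $U$ with at most $\omega$ values each, such that $\sigma_0$ is constant and $\sigma_i(u)$ is determined by $\sigma_{i-1}(u)$ and $u_{k_i}$.

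The program {\em generates} the table $x$ if $x_u=\sigma_{i_1}(u)\cdots\sigma_{i_J}(u)$ for fixed $1\leq i_1<\cdots<i_J\leq T$, where these $J\geq1$ functions take values in $\B^{\kappa'}$ for some $1\leq\kappa'\leq\kappa$.\end{definition}

Let $R_j(u)=u_{k_1}\cdots u_{k_j}$ be the input of the first $j$ steps. We use the scheme
\[w_u=x_u\;R_T(u)\;R_{T-1}(u)\cdots R_1(u)\;u.\]
Its blocks depend on the reading order but not on the functions $\sigma_i$. We have $N=2^{d\kappa}$, $\ell\leq\kappa T$, and $m\leq3\kappa T^2$. The factor $R_j(u)$ allows an automaton to check a claim about $\sigma_j(u)$. The states used in this check involve claims about earlier values $\sigma_i(u)$, which are in turn checked on the shorter factors to the right. As a result the states correspond to the classes of a few partitions of $U$, and Lemma \ref{laminar} applies.

\begin{lemma}\label{program} If $x$ is generated by a program of length $T$ and width $\omega$ then for every $z$ there is an $(x,z)$-locked language $L$ with $P_L=O(T^4\omega^3)$ and $I_L,I_{\overline L}=O(T^7\kappa N+T^5\omega^6)$. The constants are absolute.\end{lemma}
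\begin{proof} By Lemma \ref{lock} it suffices to give an $(O(T^3),T\omega^3,O(T^4\kappa N))$-basis for $K_x$.

Cut the part of $w_u$ before the final copy of $u$ into {\em fields}, namely the $J$ factors of $x_u$ and the single digits of the words $R_j(u)$. Number the field boundaries by $p=0,\ldots,p^*$, where $p^*=J+T(T+1)/2$, and let $t_p$ be the number of letters before boundary $p$. The {\em features at $p$} are the following functions on $U$: the $d$ digits, and in addition
\begin{itemize}
\item $\sigma_0,\ldots,\sigma_T$ if $p<J$,
\item $\sigma_0,\ldots,\sigma_{j-1}$ and the pair $(\sigma_j,\sigma_i)$ if $p$ directly precedes digit $i+1$ of $R_j$, where $0\leq i<j$,
\item $\sigma_0$ if $p=p^*$.
\end{itemize}
A {\em cell at $p$} is a non-empty level set $\{u\mid f(u)=v\}$ of a feature $f$ at $p$. Since $\sigma_0$ is constant, at the start of $R_j$ the non-empty level sets of $\sigma_j$ are cells.

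{\em Claim.} Let $X$ be a cell at $p<p^*$, let $\varphi(u)$ be the field following $p$, and let $X'=\{u\in X\mid\varphi(u)=y\}$ be non-empty. Then $X'$ is an intersection of cells at $p+1$.

Indeed, $\{\varphi=y\}$ is a cell at $p+1$. So is $X$, unless possibly it has the form $\{\sigma_j=v,\ \sigma_i=v'\}$ for the pair feature. In that case $Y=\{\sigma_i=v'\}\cap\{\varphi=y\}$ is an intersection of two cells at $p+1$. As $\varphi(u)=u_{k_{i+1}}$, the function $\sigma_{i+1}$ has a constant value $v''$ on $Y$. If $i+1=j$ then $X'=Y$. Otherwise $X'=Y\cap\{\sigma_j=v,\ \sigma_{i+1}=v''\}$, and the last set is a cell at $p+1$. This proves the claim.

For every boundary $p$ and every feature $f$ at $p$ we form the family of all languages
\[\bigl(v^{-1}S(X,t_p)\bigr)^c,\]
where $X$ is a non-empty level set of $f$, and where $|v|<t_{p+1}-t_p$ if $p<p^*$ while $v\in\B^*$ is arbitrary if $p=p^*$. Let $\cG$ be the union of these $O(T^3)$ families. It contains $K_x=S(U,0)^c$ and $\B^*$.

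For $(1)$, applying $b^{-1}$ to a member gives a member of the same family unless $vb$ completes a field. In that case it gives $S(X',t_{p+1})^c$ with $X'=\{u\in X\mid\varphi(u)=vb\}$. If $X'$ is empty this is $\B^*$. Otherwise $X'$ is an intersection of cells $X_k$ at $p+1$. The suffix of $w_u$ after $t_{p+1}$ letters determines $u$, so $S(X',t_{p+1})^c=\bigcup_kS(X_k,t_{p+1})^c$.

For $(2)$, first let $p<p^*$. A word in $v^{-1}S(X,t_p)$ determines $|v|$ and $u$, and hence $v$ and the level set $X$ of $f$. So the family is separated, and it has at most $\omega^22^\kappa\leq\omega^3$ members. Now let $p=p^*$. Here $S(X,t_p)$ is $\Gamma^d$ if $f=\sigma_0$, and of the form $\Gamma^{k-1}y\Gamma^{d-k}$ if $f$ is the $k$-th digit. For fixed $f$ and a fixed word length, the non-empty RLs of these sets are obtained by prescribing the letters at the same at most $\kappa$ positions. So distinct RLs are disjoint, and there are at most $(d\kappa+1)2^\kappa+1\leq T\omega^3$ of them.

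For $(3)$, there are $O(T^2)$ features in all, so Lemma \ref{laminar} bounds the number of RLs by $O(T^2Nm)=O(T^4\kappa N)$. A word that is not a suffix of any $w_u$ belongs to all members of $\cG$, so there are at most $N(m+1)+1$ profiles.\end{proof}

The next lemma turns a learner into a distinguisher. Recall that the blind run needs only the table $x$ and not the program behind it.

\begin{lemma}\label{reduction} Fix a polynomial-time learner with exponent $\nu$. Consider a scheme with $N\leq n$, $2m\leq n$, and $2^\ell\geq8(2n)^\nu$. Let $\mathcal D$ be a distribution of tables such that for every $x$ in its support and every $z$ there is an $(x,z)$-locked language in $\cC(n,r)$. If the learner learns $\cC(n,r)$ with $N$ EQs then a circuit of size $2^\ell n^{O(1)}$ distinguishes $\mathcal D$ from the uniform distribution with advantage at least $1/4$.\end{lemma}
\begin{proof} Let $M=(2n)^\nu$. Given $x$, choose $z$ at random, carry out the blind run for at most $M$ steps of the learner, and accept iff there is a hit. An EQ is processed by evaluating its hypothesis on the $2^\ell$ words of one encoded block. With the scheme built in, this is a randomized circuit of the stated size.

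For uniform $x$ it accepts with probability at most $(M+N)2^{-\ell}\leq1/4$ by Lemma \ref{blind}. For $x$ in the support of $\mathcal D$ consider the run on a locked target in $\cC(n,r)$. With probability at least $1/2$ it succeeds within $N$ EQs and so contains a hit. All counterexamples before the first hit have length $2m\leq n$. Hence this hit is asked within $M$ steps, and it also occurs in the blind run. By averaging we can fix the coins of the circuit.\end{proof}

\begin{assumption}\label{prg} There are a constant $c$ and maps $\Phi:\B^\lambda\to\B^{\lambda^2}$, one for each $\lambda$, such that every output bit depends on at most $c$ input bits, and circuits of polynomial size distinguish the image of a uniform seed from a uniform string only with advantage $\lambda^{-\omega(1)}$.\end{assumption}
This is the assumption of a pseudorandom generator with polynomial stretch in $\mathrm{NC}^0$, as used for example in \cite{jls}. Any stretch $\lambda^{1+\Omega(1)}$ can be raised to $\lambda^2$ by a constant number of compositions. The usual candidates go back to Goldreich \cite{goldreich}.

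\begin{theorem}\label{local} Under Assumption \ref{prg}, for every $0<\epsilon\leq1$ and every polynomial-time learner there is $\delta>0$ such that, for all sufficiently large $n$, the learner does not learn $\cC(n,\lfloor n^\epsilon\rfloor)$ with $\delta n/\log n$ EQs.\end{theorem}
\begin{proof} Let $\nu$ be the exponent of the learner, and fix the constants
\[d=\max\{18,\lceil10/\epsilon\rceil\},\qquad J=2c^d(\nu(d+1)+1),\qquad T=Jc^dd.\]
For large $\kappa$ let $\lambda=2^\kappa$, $\kappa'=\lfloor\kappa/c^d\rfloor$, and $\ell=J\kappa'$. Then $N=\lambda^d$ and $\lambda^{\nu(d+1)+1}\leq2^\ell\leq\lambda^J$.

We use the tree construction of \cite{ggm} with $\lambda$ children per node. Cut $\Phi(\xi)$ into $\lambda$ pieces $\Phi_y(\xi)\in\B^\lambda$, $y\in\Gamma$. Let $F_\xi(u)$ be the first bit of $\Phi_{u_1}(\Phi_{u_2}(\cdots\Phi_{u_d}(\xi)\cdots))$. Let $\mathcal D$ be the distribution of the table
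\[x_u=F_{\xi_1}(u)\cdots F_{\xi_\ell}(u)\]
for independent uniform seeds $\xi_1,\ldots,\xi_\ell$. The whole table is computed by at most $\ell\lambda^d$ applications of $\Phi$, arranged in $\ell$ trees. Replace their outputs by uniform strings one at a time, from the roots downwards. By Assumption \ref{prg} each of these polynomially many replacements has a negligible effect on a polynomial-size circuit, and at the end the table is uniform. So circuits of size $\lambda^{O(1)}$ distinguish $\mathcal D$ from uniform only with negligible advantage.

We show that for all seeds the table is generated by a program of length $T$ and width $\lambda^3$ that reads $u_1,\ldots,u_d$ cyclically. The bit $F_\xi(u)$ is the value of a complete $c$-ary formula of depth $d$ whose nodes carry positions in $\{1,\ldots,\lambda\}$. The root carries $1$. A node of depth $k<d$ with position $p$ computes bit $p$ of $\Phi_{u_{k+1}}(\cdots)$, so its gate and the positions of its children are determined by $p$ and $u_{k+1}$. A leaf with position $p$ has bit $p$ of $\xi$ as its value. Gates and positions do not depend on $\xi$.

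The program treats the seeds in $J$ groups of $\kappa'$. For each group and each of the $c^d$ leaves it reads $u_1,\ldots,u_d$ once and follows the path to that leaf. It keeps the current position, records the gates on the path, and on reaching the leaf records the $\kappa'$ seed bits at its position. In the last step for the group it replaces its state by the $\kappa'$ values of the formulas, and in the next step it forgets them. A state comprises one position, at most $c^d\kappa'\leq\kappa$ seed bits, and a constant number of gates. So the width is $O(\lambda^2)$, which is at most $\lambda^3$ for large $\kappa$.

As $d\geq18$, Lemma \ref{program} gives locked languages in $\cC(C_1\kappa\lambda^d,C_1\lambda^9)$ for some $C_1\geq1$ independent of $\kappa$. Given a large $n$, choose $\kappa$ maximal with $C_1\kappa\lambda^d\leq n$. Then $n<C_1(\kappa+1)2^d\lambda^d$, and so $\delta n/\log n\leq N\leq n$ for a constant $\delta>0$. Furthermore $C_1\lambda^9\leq\lambda^{10}\leq n^\epsilon$ and $2m=O(\log n)$. Also $2n\leq\lambda^{d+1}$, which gives $2^\ell\geq8(2n)^\nu$. Thus Lemma \ref{reduction} applies. If $N$ EQs were enough for infinitely many $n$, we would obtain distinguishers of size $\lambda^{O(1)}$ and advantage $1/4$ for infinitely many $\lambda$, a contradiction.\end{proof}

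With subexponential security the RFSA can be made polylogarithmic in $n$, at the price of a polylogarithmic factor in the bound.

\begin{assumption}\label{prf} There are $0<\eta\leq1$ and, for every $\lambda$, a distribution of functions $F:\B^\lambda\to\B$ with Boolean formulas of size $\lambda^{O(1)}$ such that for large $\lambda$ every oracle circuit of size $2^{\lambda^\eta}$ distinguishes $F$ from a uniformly random function with advantage less than $1/4$.\end{assumption}
The functions of Naor and Reingold \cite{nr} are standard candidates.

\begin{theorem}\label{subexp} Under Assumption \ref{prf} there is a constant $C'$ such that every polynomial-time learner fails, for all sufficiently large $n$, to learn $\cC(n,\lfloor(\log n)^{C'}\rfloor)$ with $n/(\log n)^{C'}$ EQs.\end{theorem}
\begin{proof} Let $\lambda=\lceil(\log n)^{3/\eta}\rceil$, $\ell=\lceil(\log n)^2\rceil$, $\kappa=\kappa'=1$, and $1\leq d\leq\log n$. Let bit $t$ of $x_u$ be the value of $F$ on $u$ followed by the binary notation of $t$ with $\lambda-d$ bits. By Barrington's theorem \cite{barrington}, a function with a formula of polynomial size has a branching program of width $5$ and polynomial length. Pad these programs to a common length and spend one sweep over $u_1,\ldots,u_d$ on every instruction, so that the reading order does not depend on $F$. Running them for $t=1,\ldots,\ell$ generates $x$ in width $5$ and length $T\leq(\log n)^{C_2}$, where $C_2$ depends only on the assumption.

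Lemma \ref{program} gives locked languages in $\cC(C_3(\log n)^{7C_2}2^d,\ C_3(\log n)^{4C_2})$ for a constant $C_3\geq1$. Choose $d$ maximal such that the first argument is at most $n$, and let $C'=7C_2+1$. For large $n$ the second argument is at most $(\log n)^{C'}$, we have $N=2^d\geq n/(\log n)^{C'}$, and the conditions of Lemma \ref{reduction} hold. The table consists of the values of $F$ at $N\ell$ distinct points. A learner with $N$ EQs would thus yield an oracle circuit of size $2^{O((\log n)^2)}\leq2^{\lambda^\eta}$ with advantage $1/4$, a contradiction.\end{proof}

\subsection{Comparison to other results: Query complexity}\label{comp}
The bounds for the direct RFSA learners of Bollig et al.\ \cite{bollig} and Chubachi et al.\ \cite{chubachi} are $O(I_L^2)$ EQs. The two-step learners of \cite{kasprzik}, when based on $L^*$, ask at most $I_{\overline L}$ and $I_L$ EQs, respectively.

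We understand the second step as a computation of the canonical RFSA from the learned DFA. Merely selecting columns of the observation table, as in Theorem 4 of \cite{kasprzik}, is not always enough. For $L=\overline L=\{a^i\mid i\bmod4\in\{0,1\}\}$ the two contexts $\varepsilon$ and $a$ distinguish all four RLs, but these are pairwise incomparable and non-empty, so the canonical RFSA has four states. None of our proofs uses that theorem.

Balc\'azar et al.\ \cite{tradeoff} and Bshouty et al.\ \cite{bghm} study the exchange of EQs for MQs. With polynomially many MQs the optimal number of EQs for DFAs is of order $n/\log n$. We recall why this is possible in polynomial time. Run $L^*$, and before submitting a hypothesis check it against all earlier answers and, by MQs, on its test set from Lemma \ref{test} with $e=\lceil\log n\rceil$. Any discrepancy is handed to $L^*$ as a counterexample. Each submitted hypothesis differs from the previously submitted one but agrees with it on its test set, so its index is larger by more than $e$. As $L^*$ forms at most $n$ hypotheses, each with at most $n$ states, at most $1+n/\log n$ EQs are asked. Together with Theorems \ref{tight} and \ref{local} this gives the following picture.

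\begin{corollary} Fix $0<\epsilon\leq1$ and an integer $b\geq12$. With $n^b$ MQs and unlimited time, the optimal number of EQs for $\cC(n,\lfloor n^\epsilon\rfloor)$ is $\Theta(n^{\min\{1,2\epsilon\}}/\log n)$. In polynomial time $O(n/\log n)$ EQs suffice, and under Assumption \ref{prg} every polynomial-time learner needs $\Omega(n/\log n)$.\end{corollary}

The lower bounds of \cite{tradeoff,bghm} are the closest predecessors of Theorem \ref{tight}. They place no separate restriction on the RFSA, and via $P_L\leq I_L$ they give only $\Omega(r/\log r)$ in the situation of Corollary \ref{quadratic}. The use of passwords goes back at least to \cite{angluin81}. Our upper bound combines known tools: halving with MQs \cite{bghm}, the certificate argument of Hellerstein et al.\ \cite{hprw} as applied to DFAs by Chase and Freitag \cite{chase}, and Lemma \ref{test}.

The closest predecessor of Theorems \ref{local} and \ref{subexp} is the result of Angluin and Kharitonov \cite{ak} that, under cryptographic assumptions, NFAs cannot be learned with MQs in time polynomial in the size of the NFA. Our learners have time polynomial in the size of the DFA, so that learning is always possible, and we determine the number of EQs it takes. We owe to \cite{ak} the idea of making MQs useless by cryptographic means, and to Pitt and Warmuth \cite{pw} that of repeating an input so that an automaton can compute on it. Access words that make the states of a NFA residual are folklore, as is the storage of quadratically many bits in its transitions. Gaps between efficient and unrestricted learners are known for the sample size in PAC learning \cite{dgr}. The new ingredients here are Lemmas \ref{lock}, \ref{cycle}, and \ref{program}. In the proofs of Theorems \ref{tight} and \ref{local} they yield a small canonical RFSA while keeping both DFAs within a constant factor of the total length of the passwords, and this is what makes the bounds tight.

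\section{Conclusion}
With polynomially many MQs, a two-step learner based on an optimal DFA learner asks the least possible number of EQs, up to a constant factor, whenever the canonical RFSA may have $\sqrt n$ states. Below that size one can do better with unlimited computation. Under Assumption \ref{prg} one cannot do better in polynomial time, even if the RFSA has only $n^\epsilon$ states.

It remains open whether one-way functions suffice for Theorem \ref{local}. We have also left open whether a small RFSA allows an efficient learner to save MQs.

\end{document}
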